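# A SHORT PROOF OF BAYESIAN SOCIAL LEARNING WHEN NON-PRUDENT DECISIONS IDENTIFY THE HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we revisit a theorem of Wang and Djurić on agents who choose in turn among $K$ hypotheses. With a fixed positive probability an agent is non-prudent and uses only its own observation. Otherwise it also uses the earlier decisions. The theorem asserts that the expected social belief in the true hypothesis tends to one. We give a short, elementary proof that also yields an exponential rate. We require only that the distribution of a non-prudent decision under the true hypothesis differ from its distribution under each other hypothesis. This condition is missing from the original statement, which is false without it. For bounded likelihood ratios, we show that it is necessary and sufficient.

***Index Terms***— social learning, non-prudent agents, multiple hypotheses, Bhattacharyya coefficient

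## 1. INTRODUCTION

In this paper, we study the sequential system of Wang and Djurić [1]. Each agent receives a private observation, sees all earlier decisions, and announces one of $K$ hypotheses. Some agents, selected at random and unknown to the others, disregard the earlier decisions. The main theorem of [1] says that the posterior probability of the true hypothesis, given the decisions, converges to one in mean.

When all agents are Bayesian, they may herd on a wrong decision [2, 3, 4, 5]. Agents who act on their own signals have been studied as a remedy, mostly for two hypotheses. They appear in [6], and in [7], whose result on them is corrected in [8]. In [9], their optimal frequency is determined for binary signals. In [10], a different randomization is analyzed, again for two hypotheses. Recent work on many hypotheses with fully Bayesian agents can be found in [11, 12].

For general $K$, the only earlier argument for the theorem that we know is that of [1]. It shows that the expected belief is monotone, examines when the increment vanishes, and passes to the limit, importing two facts from [4] along the way. One of them is that a prudent decision for a hypothesis is never evidence against it. This holds for two hypotheses but can fail for three (Example 3).

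Here, we compare every hypothesis with the one that is currently most likely. This shows that a single finite sum shrinks by a constant factor at each step, and the theorem follows by iteration. The proof needs no analysis of limiting beliefs, no martingale convergence, and no outside result. It allows arbitrary observation distributions, subject to the identifiability condition (8) below, which cannot be dropped.

The ingredients are known. Inequality (6) is a form of the overturning principle of [5]. Bounding errors by Bhattacharyya coefficients is classical [13], and fractional powers of likelihood ratios are applied to social learning in [9, 14]. Of these, [9] is closest to our argument. A potential summed over the pairs of hypotheses that must be told apart appears in [15]. Our contribution is Lemma 1, which makes these tools work for any $K$.

Section 2 recalls the model, and Section 3 records how beliefs are updated. The results are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and the appendix contains the proofs.

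## 2. PROBLEM STATEMENT

There are $K\ge2$ equally likely hypotheses $\mathcal H_k$, $k\in\mathcal A=\{1,\dots,K\}$. Under $\mathcal H_k$, the observations $y_1,y_2,\dots$ are independent, with density $\phi_k$ with respect to a common measure $dy$. Discrete observations are included. We write $P_k$ and $\mathbb E_k$ for probability and expectation under $\mathcal H_k$.

Agent $A_n$ sees $y_n$ and the earlier decisions $\alpha_{1:n-1}$, and announces $\alpha_n\in\mathcal A$. The *social belief* is the posterior probability
$$\pi_{k,n}=P(\mathcal H_k\mid\alpha_{1:n}),\qquad \pi_{k,0}=1/K .$$
Independently of everything else, $A_n$ is non-prudent with a known probability $\xi\in(0,1]$ and prudent otherwise. Its type is not revealed. Its decision satisfies
$$\alpha_n\in\begin{cases}\arg\max_i\ \phi_i(y_n) & \text{if $A_n$ is non-prudent,}\\ \arg\max_i\ \pi_{i,n-1}\,\phi_i(y_n) & \text{if $A_n$ is prudent.}\end{cases}\tag{1}$$
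Ties are broken by any known rule, possibly a random one. All non-prudent agents use the same rule, which ignores the history.

Let $q_k(i)$ be the probability under $\mathcal H_k$ that a non-prudent agent decides $i$. We call the pair $\{j,k\}$ *separated* if the probability vectors $q_j$ and $q_k$ differ. Let $\mathcal P$ be the set of separated pairs and $N=|\mathcal P|$. If $N\geq1$, we define
$$\delta=\min_{(j,k):\,q_j\ne q_k}\ \max_{i}\ \big(q_j(i)-q_k(i)\big),\qquad \varepsilon=\frac{\xi\delta}{2}.\tag{2}$$
Each $q_k$ sums to one, so $0<\delta\le1$ and $0<\varepsilon\le 1/2$.

## 3. THE BAYESIAN LEARNING

For a history $h\in\mathcal A^n$, let $p_k=p_k(h)=P_k(\alpha_{1:n}=h)$. Throughout, we discard histories that are impossible under every hypothesis. By Bayes' rule, the social belief after $h$ is
$$\pi_{k,n}=\frac{p_k}{p_1+\dots+p_K}.\tag{3}$$

Let $\sigma(i\mid h,y)$ be the probability that a prudent agent who sees $h$ and $y$ decides $i$, and let $r_k(i)=\int\sigma(i\mid h,y)\phi_k(y)\,dy$. Appending the decision $i$ to $h$ gives
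$$p_k(h,i)=p_k(h)\,l_k(i),\qquad l_k(i)=\xi\,q_k(i)+(1-\xi)\,r_k(i),\tag{4}$$
where $l_k$ is the *action likelihood*. Both $r_k$ and $l_k$ are probability vectors that depend on $h$.

By (1) and (3), a non-prudent agent decides $i$ only where $\phi_j\le\phi_i$ for all $j$. A prudent agent does so only where $p_k\phi_k\le p_i\phi_i$ for all $k$. We multiply each inequality by the corresponding probability of deciding $i$ at $y$, and integrate. For all $i,j,k$, this gives
$$q_j(i)\le q_i(i),\tag{5}$$
$$p_k\,r_k(i)\le p_i\,r_i(i).\tag{6}$$
The proof of Theorem 1 uses the optimality of the decisions only through these two inequalities.

## 4. THE ANALYSIS

The main result says that the social belief eliminates every hypothesis that is separated from the true one.

**Theorem 1** *Let $\xi>0$ and $N\ge1$, and put $\rho=1-\varepsilon^{5/2}/(8N)<1$. Then for all $k\in\mathcal A$ and $n\ge0$,*
$$\sum_{j:\,q_j\ne q_k}\mathbb E_k\,\pi_{j,n}\le N\rho^{\,n}.\tag{7}$$
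*In particular, if*
$$q_j\ne q_k\quad\text{for all } j\ne k,\tag{8}$$
*then $1-\mathbb E_k\,\pi_{k,n}\le N\rho^n$, and so $\lim_{n\to\infty}\mathbb E_k\,\pi_{k,n}=1$.*

*Proof:* See the appendix. We first find a separated pair that has substantial weight and that the next decision tells apart. We then deduce that $\sum_h\sum_{\{j,k\}\in\mathcal P}\sqrt{p_jp_k}$ contracts by the factor $\rho$ at each step. □

The last assertion is the conclusion of [1, Theorem 1], which is stated there without condition (8). Some such condition is implicit in that paper. The passage from its equation (19) to its equation (20) presumes that for each $i$, inequality (5) is strict for some $j$, and hence that $q_i(i)>0$. When non-prudent agents face no ties, this gives $q_i(i)>q_j(i)$ for every $j\neq i$, which implies (8) for every $k$. Example 1 shows that (8) is strictly weaker. For $K=2$, we have $q_1(1)-q_2(1)=\int(\phi_1-\phi_2)^+dy$, so (8) says only that the two observation distributions differ.

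The next result, which is not used in proving Theorem 1, shows that the condition cannot be removed.

**Proposition 1** *Suppose that $\xi=1$, or that there is $M<\infty$ with $\phi_i\le M\phi_j$ for all $i,j$. If (8) fails, then $\mathbb E_k\,\pi_{k,n}$ does not converge to one.*

*Proof:* See the appendix. □

Thus, for any observation model, (8) is exactly the condition under which the conclusion of [1] holds for all $\xi\in(0,1]$. With bounded likelihood ratios, it is also the exact condition for each fixed $\xi$. We do not claim necessity for a fixed $\xi<1$ with unbounded likelihood ratios, where prudent decisions may supply the missing information.

The consequences drawn in [1] for beliefs and decisions also follow under (8). The bound on $\mathbb E_k(1-\pi_{k,n})$ is summable, so $\pi_{k,n}\to1$ almost surely under $P_k$, and hence in probability. By (6), we have $p_kr_k(i)\le\min(p_k,p_i)\le\sqrt{p_ip_k}$. Therefore (12) in the appendix gives
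$$P_k(\alpha_{n+1}\ne k\mid A_{n+1}\text{ is prudent})=\sum_{h\in\mathcal A^n}\sum_{i\ne k}p_k\,r_k(i)\le N\rho^n,$$
and $P_k(\alpha_n=k)\to1-\xi+\xi\,q_k(k)$.

## 5. EXAMPLES

In this section, we give three examples that can be checked by hand.

**Example 1.** In the data model specified for the simulations of [1], the observations are binomial with six trials and success probabilities $0.5,\ 0.6,\ 0.7,\ 0.4$. A non-prudent agent decides 4 if $y\le2$, decides 1 if $y=3$, and decides 3 if $y\ge4$. Since $q_k(3)=P_k(y\ge4)$ increases strictly with the success probability, (8) holds for every $k$, and Theorem 1 applies. Note that neither a non-prudent agent nor the first agent ever decides 2. The strict inequality of [1, Lemma 1] therefore fails here for $n=1$ and $i=2$.

**Example 2.** Let $K=4$ and $y\in\{1,2,3\}$, with
$$\phi_1=(.3,.2,.5),\quad\phi_2=(.2,.3,.5),\quad\phi_3=(.4,.4,.2),\quad\phi_4=(.1,.1,.8).$$
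A non-prudent agent decides 3 if $y\le2$ and decides 4 otherwise, so $q_1=q_2=(0,0,.5,.5)$. By Proposition 1, $\mathbb E_1\pi_{1,n}$ does not tend to one for any $\xi>0$. The unqualified statement in [1] thus fails even for distinct, strictly positive densities.

**Example 3.** Let $K=3$ and $y\in\{1,2,3\}$, with
$$\phi_1=(.5,.25,.25),\quad \phi_2=(.6,.4,0),\quad \phi_3=(.6,0,.4).$$
A prudent agent with social belief $(.4,.3,.3)$ decides $\alpha=y$. Then $r_1(1)=.5$, whereas $r_2(1)=r_3(1)=.6$, so a prudent decision for $\mathcal H_1$ is evidence against $\mathcal H_1$. What remains true is the comparison with a most likely hypothesis $\mathcal H_k$: by (6), $r_i(i)\ge r_k(i)$ for every $i$.

## 6. CONCLUSIONS

In this paper we derived the learning theorem of Wang and Djurić from a one-step contraction. For any positive probability of non-prudent behavior, the expected social belief in the true hypothesis approaches one exponentially fast, provided that non-prudent decisions identify that hypothesis. We also showed that this proviso is necessary when the likelihood ratios are bounded. We made no attempt to optimize the exponent.

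## 7. APPENDIX

The proof of Theorem 1 rests on one lemma about a single step.

**Lemma 1** *Fix a history $h$ and a pair $\{j,j'\}\in\mathcal P$. There are a pair $\{m,k\}\in\mathcal P$ and a decision $i$ such that*
$$p_mp_k\ge\varepsilon\,p_jp_{j'}\qquad\text{and}\qquad l_m(i)-l_k(i)\ge\varepsilon.\tag{9}$$

*Proof:* Choose $k$ with $p_k$ largest. Since $q_j\ne q_{j'}$, we may assume that $q_j\ne q_k$. Choose $i$ with $q_j(i)-q_k(i)\ge\delta$. By (5), also $q_i(i)-q_k(i)\ge\delta$. Hence, for both $m=i$ and $m=j$, the pair $\{m,k\}$ is separated, and (4) gives
$$l_m(i)-l_k(i)\ge2\varepsilon+(1-\xi)\big(r_m(i)-r_k(i)\big).\tag{10}$$

- If $p_i\ge\varepsilon p_k$, take $m=i$. By (6) and $p_i\le p_k$, we have $r_k(i)\le r_i(i)$.
- If $p_i<\varepsilon p_k$, take $m=j$. By (6), we have $r_k(i)\le p_i/p_k<\varepsilon$.

In both cases the right side of (10) is at least $\varepsilon$, and $p_m\ge\varepsilon p_j$. Since $p_k\ge p_{j'}$, (9) follows. □

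*Proof of Theorem 1:* Define
$$Z(h)=\sum_{\{j,k\}\in\mathcal P}\sqrt{p_j(h)\,p_k(h)}.$$
By (4), passing from $Z(h)$ to $\sum_{a\in\mathcal A}Z(h,a)$ multiplies the term of each pair $\{j,k\}$ by
$$\sum_a\sqrt{l_j(a)l_k(a)}=1-\frac12\sum_a\Big(\sqrt{l_j(a)}-\sqrt{l_k(a)}\Big)^2\le1-\frac18\max_a\big(l_j(a)-l_k(a)\big)^2,\tag{11}$$
where we used $|\sqrt u-\sqrt v|\ge|u-v|/2$ for $u,v\in[0,1]$. In particular, no term increases.

The largest term of $Z(h)$ is at least $Z(h)/N$. Applying Lemma 1 to its pair, we obtain a term that is at least $\sqrt\varepsilon\,Z(h)/N$ and is multiplied by at most $1-\varepsilon^2/8$. Hence
$$\sum_aZ(h,a)\le Z(h)-\frac{\varepsilon^2}{8}\cdot\frac{\sqrt\varepsilon\,Z(h)}{N}=\rho\,Z(h).$$
The empty history has $Z=N$, so by induction
$$\sum_{h\in\mathcal A^n}Z(h)\le N\rho^n.\tag{12}$$
Finally, by (3) and $p_1+\dots+p_K\ge\sqrt{p_jp_k}$,
$$\sum_{j:\,q_j\ne q_k}\mathbb E_k\,\pi_{j,n}=\sum_{h\in\mathcal A^n}\ \sum_{j:\,q_j\ne q_k}\frac{p_k\,p_j}{p_1+\dots+p_K}\le\sum_{h\in\mathcal A^n}Z(h)\le N\rho^n .$$
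This is (7). Under (8), its left side equals $1-\mathbb E_k\,\pi_{k,n}$. □

It remains to prove the converse, for which we adapt the usual cascade argument [3, 5].

*Proof of Proposition 1:* Let $q_j=q_k$ with $j\ne k$. If $\xi=1$, then $p_j=p_k$ for every history by (4), so $\pi_{k,n}\le1/2$.

Now let the likelihood ratios be bounded by $M$, and suppose that $\mathbb E_k\pi_{k,n}\to1$. Under the mixture $K^{-1}\sum_mP_m$, the sequence $\pi_{k,n}$ is a bounded martingale, and every bounded martingale converges almost surely. It therefore converges $P_k$-almost surely as well, and by bounded convergence its limit under $P_k$ is one.

Thus, $P_k$-almost surely, from some time on $\pi_{k,n}>M\pi_{i,n}$ for all $i\ne k$. At such a history, a prudent agent decides $k$ whenever $\phi_k(y)>0$, an event of probability one under every hypothesis. Then $r_j=r_k$, so $l_j=l_k$, and the ratio $\pi_{j,n}/\pi_{k,n}$ is eventually constant. This constant is positive, because $l_k(i)\le M\,l_j(i)$ for every $i$ at every step. That contradicts $\pi_{k,n}\to1$. □
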